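\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\procedure}[2]{\begin{center}\fbox{\parbox{0.92\linewidth}{%
\begin{center}\textbf{#1}\end{center}#2}}\end{center}}

\title{Hardness of Agnostically Learning\\ Polynomial Threshold Functions in the Plane}
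\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known hardness results for agnostically learning polynomial threshold functions (PTFs) use polynomials of low degree in many variables. We show that two variables suffice if the degree is allowed to grow, and we determine, up to a factor $d^{o(1)}$, how much extra degree a hypothesis needs to escape this hardness. For all constants $\eps,\gamma\in(0,1)$ we prove the following.
\begin{itemize}
\item Given $O(d^2/\eps)$ labeled points in the plane, a $1-\eps$ fraction of which are classified correctly by some degree-$d$ PTF, it is $\NP$-hard to find a PTF of degree $d+d^{1-\gamma}$ that is correct on a $\frac12+\eps$ fraction.
\item Under the same promise, a randomized polynomial-time algorithm finds a PTF of degree $(1+\gamma)d$ that is correct on a $1-O(\sqrt\eps/\gamma)$ fraction. A similar guarantee holds in every fixed dimension.
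\end{itemize}
The hardness result is optimal in its dimension, since the problem on the line is easy. By the second result, $d^{1-\gamma}$ cannot be replaced by $\gamma d$ unless $\NP=\RP$. The main ingredient of the reduction is a form of folding that imposes exact linear constraints on a bivariate polynomial by perturbing an irreducible curve.
\end{abstract}

\section{Introduction}

If $p$ is a real polynomial in $n$ variables of degree at most $d$, the classifier $x\mapsto\sign(p(x))$ is called a \emph{degree-$d$ polynomial threshold function} (PTF). The case $d=1$ gives halfspaces. At the other extreme, $n=2$ gives the regions of the plane cut out by algebraic curves.

A PTF that fits a data set perfectly can be found by linear programming whenever one exists. Agnostic learning \cite{Hau92,KSS94} asks what can be done when a small fraction of the labels are wrong. The corresponding optimization problem is \emph{Maximum Agreement}: find a degree-$d$ PTF that is correct on as many of the given examples as possible. One of the two constant functions is always correct on half of them. Diakonikolas, O'Donnell, Servedio and Wu \cite{DOSW11} proved, under the Unique Games Conjecture, that it is hard to do noticeably better, even when an almost perfect degree-$d$ PTF exists.

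In that theorem the degree is small and the dimension is large. This paper asks how far the dimension can be lowered. If $n$ and $d$ are both fixed, enumeration solves the problem in polynomial time. So we fix $n$ and make $d$ part of the input. The noiseless problem is then still a linear program of polynomial size. There is also reason for optimism about the noisy problem, because low-dimensional data can usually be cut into pieces that are fitted separately. We show that the problem is nevertheless as hard as it can be already for $n=2$.

\medskip\noindent{\bf Related Work.}
For halfspaces, $\NP$-hardness of distinguishing agreement $1-\eps$ from agreement $\frac12+\eps$ is due to Feldman, Gopalan, Khot and Ponnuswami \cite{FGKP09} and to Guruswami and Raghavendra \cite{GR09}. The Unique Games hardness of \cite{DOSW11} is stated for constant $d$, with a remark that it extends to $d=O((\log n)^{1/4})$. The same paper shows that it is $\NP$-hard to weakly learn noisy halfspaces by degree-$2$ PTFs. Bhattacharyya, Ghoshal and Saket \cite{BGS18} extended this to hypotheses of any constant degree. Under average-case or lattice assumptions, halfspaces are hard to learn with any hypothesis \cite{Dan16,Tie23}. All of these results need the dimension to grow.

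In the plane, efficient proper agnostic learners are known for several geometric classes, including convex polygons \cite{Fis95,EGR25}. There are also $\NP$-hardness results in few variables, for separating two planar sets by few lines \cite{Meg88} and for decoding Reed--Solomon codes (see \cite{GGG16}), but these do not concern weak learning. We know of no earlier inapproximability result for Maximum Agreement by PTFs in a fixed dimension.

Noise-tolerant algorithms for PTFs \cite{DKS18,DKKLZ24} and for multivariate polynomial regression \cite{ABBGK24} assume that the examples come from a well-behaved distribution. For arbitrary distributions, the subsampling method of Kearns and Li \cite{KL93} tolerates a noise rate roughly inverse to the VC dimension, which is $\widetilde O(1/d^2)$ in the plane.

\medskip\noindent{\bf Main Results.}
Write $\Opt_d$ for the largest fraction of the given examples on which a degree-$d$ PTF is correct. Coordinates are rational numbers written in binary, and $d$ is written in unary.

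\begin{theorem}\label{thm:hard}
Fix $\eps,\gamma\in(0,1)$. Given $d$ and $O(d^2/\eps)$ labeled examples in $\Q^2\times\{-1,1\}$, it is $\NP$-hard to distinguish between the cases
\[
\Opt_d\ge 1-\eps \qquad\text{and}\qquad \Opt_{d+\lfloor d^{1-\gamma}\rfloor}\le \tfrac12+\eps .
\]
\end{theorem}

The reduction is deterministic. Embedding the plane in $\R^n$ gives the same statement for every $n\ge2$. On the line, the degree-$d$ PTFs on a finite set are the labelings with at most $d$ sign changes, and the best one is found by dynamic programming. So dimension two is optimal.

The second result shows that the degree allowed to the hypothesis is nearly optimal as well.

\begin{theorem}\label{thm:alg}
Fix $n\ge1$. There is a randomized polynomial-time algorithm that, given $d\ge1$, rationals $\gamma,\eta\in(0,1]$, and labeled examples in $\Q^n\times\{-1,1\}$ with $\Opt_d\ge1-\eta$, outputs a PTF of degree at most $(1+\gamma)d$ whose expected fraction of mistakes is at most $7(5/\gamma)^{n/2}\sqrt\eta$.
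\end{theorem}

For $n=2$ and $\eta\le(\gamma/200)^2$, the output has agreement at least $0.65$ with probability at least $\frac12$. Hence, unless $\NP=\RP$, Theorem~\ref{thm:hard} fails for small $\eps$ if $d^{1-\gamma}$ is replaced by $\gamma d$.

Both theorems translate to learning. Taking the uniform distribution on the examples, Theorem~\ref{thm:hard} shows that, unless $\NP=\RP$, no efficient algorithm weakly agnostically learns bivariate degree-$d$ PTFs using PTFs of degree $d+d^{1-\gamma}$. By uniform convergence, Theorem~\ref{thm:alg} shows that hypotheses of degree $(1+\gamma)d$ suffice to tolerate a constant rate of adversarial label noise, independent of $d$, under any distribution. Here efficient means polynomial in $d$ and in the bit length of the examples.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:pre} states the hard problem from which we reduce, and Section~\ref{sec:overview} explains the ideas. Sections~\ref{sec:hard} and~\ref{sec:alg} contain the proofs of Theorems~\ref{thm:hard} and~\ref{thm:alg}.

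\medskip\noindent{\bf Notational Preliminaries:}
We write $[m]=\{1,\dots,m\}$ and $F_y=\partial F/\partial y$. Degree means total degree, and $\sign(0)=1$. Adding a small positive constant to $p$ removes its zeros on a finite set without changing $\sign(p)$ there. So $\Opt_d$ is also the largest fraction of examples $(x,b)$ with $b\,p(x)>0$, over all $p$ of degree at most $d$.

\section{Complexity-theoretic preliminaries}\label{sec:pre}

The only hardness result we use is the following; it is also the case $d=1$ of \cite[Theorem~1.1]{BGS18}.

\begin{theorem}[\cite{FGKP09,GR09}]\label{thm:half}
Fix $\eps>0$. Given $n$ and a multiset of examples in $\Q^n\times\{-1,1\}$, it is $\NP$-hard to distinguish $\Opt_1\ge1-\eps$ (the YES case) from $\Opt_1\le\frac12+\eps$ (the NO case).
\end{theorem}

We need a version that survives small perturbations, and in which ties count in favor of the hypothesis in the NO case.

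\begin{lemma}\label{lem:robust}
Fix $\eps\in(0,1)$. From an instance of Theorem~\ref{thm:half} one can compute in polynomial time a rational $\kappa>0$ and vectors $a_1,\dots,a_M\in\Q^m$ without zero entries, where $m\ge2$, such that the following holds. Say that $a'_j\in\R^m$ is \emph{close} to $a_j$ if $\|a'_j-a_j\|_\infty\le\kappa$.
\begin{itemize}
\item In the YES case there are $w\in\R^m$ and $I\subseteq[M]$ with $|I|\ge(1-\eps)M$ such that $\langle w,a'_j\rangle>0$ for all $j\in I$ and all $a'_j$ close to $a_j$.
\item In the NO case, for every $w\ne0$ and every choice of $a'_j$ close to $a_j$, at most $(\frac12+2\eps)M$ indices satisfy $\langle w,a'_j\rangle\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
For a list of rational vectors $v_j$ and a nonempty index set $I$, let
\[
\mu(I)=\max_{\|w\|_1=1}\ \min_{j\in I}\ \langle w,v_j\rangle .
\]
Within each orthant this is a linear program of polynomial size. So we can compute a positive rational that is smaller than every nonzero $|\mu(I)|$. Call it a \emph{safe radius} for the list. If the vectors move by at most this much in $\ell_\infty$, then a negative $\mu(I)$ stays negative, and the maximizer of a positive $\mu(I)$ keeps a positive inner product with every vector indexed by $I$.

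Start with the vectors $b\cdot(1,x)$, one for each example $(x,b)$. Replace each by the vectors
\[
b\cdot\bigl(1,\ x+\theta(t,t^2,\dots,t^n)\bigr),\qquad t\in[\lceil n/\eps\rceil],
\]
where $\theta>0$ is small enough that these lie within a safe radius of the original. Let $M$ be the length of the new list. In the YES case, some $I$ of size at least $(1-\eps)M$ has $\mu(I)>0$.

In the NO case fix $w\neq0$. For each $t$, the vectors having positive inner product with $w$ come from examples on which a single halfspace is correct, so they form at most a $\frac12+\eps$ fraction. For each example, the inner product is a nonzero polynomial in $t$ of degree at most $n$, so it vanishes for at most an $\eps$ fraction of the $t$. Hence $\mu(I)<0$ whenever $|I|>(\frac12+2\eps)M$.

Finally, let $\kappa$ be half a safe radius for the new list, and replace every zero entry by $\kappa$.
\end{proof}

\section{Overview of our arguments}\label{sec:overview}

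Suppose first that we could require the hypothesis to vanish on a finite set $Z\subset\R^2$ of \emph{pins}. Take $m$ families of $e$ parallel lines, let $f_i$ be the product of the equations of the $i$th family, and let $Z$ be the set of crossings. The polynomials of degree $(m-1)e$ that vanish on $Z$ are
\[
g=f_1\cdots f_m\cdot\Bigl(\frac{w_1}{f_1}+\dots+\frac{w_m}{f_m}\Bigr),\qquad w\in\R^m .
\]
We can position the lines so that, at a chosen point, $(1/f_1,\dots,1/f_m)$ is nearly proportional to any desired vector $a_j$. The pinned problem therefore contains the halfspace problem in $\R^m$. With $s$ more units of degree the $w_i$ become polynomials of degree $s$. We handle this by laying down many tiny copies of the instance, on most of which $w$ is nearly constant.

The difficulty is to enforce the pins. We cannot spend many examples on them, since a hypothesis would then beat $\frac12$ by satisfying those examples alone. If we spend few, it can ignore them. In high dimension, linear constraints are enforced for free by \emph{folding} \cite{GKS10,KS08,DOSW11}, which projects the examples onto a subspace. The plane has no room for such a projection.

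\medskip\noindent{\bf Folding along a curve.}
As in \cite{DOSW11}, our examples come in pairs of nearby points with opposite labels. A polynomial gains from a pair only if its zero set passes between the two points. Consider placing the pairs along an arc of $y=\delta/(x-z)$, where $\delta$ is tiny. This is a perturbation of the line $y=0$. A polynomial $p=yg-\delta q$ vanishes on it to first order in $\delta$ exactly when $g(x,0)/(x-z)=q(x,0)$, and this forces $g(z,0)=0$. So a pole of the perturbation acts as a pin, although no example need lie near it.

In general we construct an irreducible curve $F=0$ through all the pins and sample points, together with a rational function $\varphi$ on it whose poles in the plane are the pins. The pairs straddle the curve $F=\delta\varphi$. Irreducibility makes the test rigid. By a B\'ezout argument, in the spirit of \cite{Sud97}, a polynomial $Fg-\delta q$ that follows this curve at a small fraction of the pairs satisfies $q=\varphi g$ along the whole curve, and so $g$ vanishes at \emph{every} pin. Whether the polynomial then labels a pair correctly or backwards depends on the sign of $g$.

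The hypothesis might still use lower-order terms to steer its zero set away from the pairs it would label backwards. To prevent this we borrow a device from the degree-$2$ test of \cite{DOSW11} and use many widely separated scales for the width of a pair. At all scales but one, the lower-order terms are either negligible at every pair or dominant at almost every pair.

\medskip\noindent{\bf Overview of the proof of Theorem~\ref{thm:alg}.}
Let $p^*$ be the best polynomial. If $E$ vanishes at the mistakes of $p^*$ in a random subsample, then $E^2p^*$ has the correct sign or is zero at every point of the subsample. This is an analog of the Welch--Berlekamp error locator \cite{WB86}, and a polynomial with this property can be found by convex programming. The subsample must be large enough for the solution to generalize, yet small enough that $E$ need not vanish on most of the data. The right rate varies over the data: it is much lower on a crowded line than on scattered points. We therefore split the data into layers, sample each at its own rate, and combine the solutions.

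\section{Hardness of learning noisy PTFs in the plane: Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

Section~\ref{sec:test} gives the test that enforces pins, and Section~\ref{sec:red} reduces the halfspace problem to the pinned problem. The test uses a formal infinitesimal, which Section~\ref{sec:disc} replaces by a rational number. Throughout, $\eps\in(0,1)$ is a fixed rational.

\subsection{The Curve Test}\label{sec:test}

\begin{definition}
A \emph{pinned instance of order $\rho$} consists of disjoint finite sets $Z,S\subset\Q^2$ with $S\ne\emptyset$, a label $b(P)\in\{-1,1\}$ for each $P\in S$, and $\rho$ distinct rational lines such that every point of $Z\cup S$ lies on at least two of them.
\end{definition}

The lines serve only to give interpolation in low degree. For $z\in Z\cup S$, let $\Lambda_z$ be the product of the equations of the lines that miss $z$, scaled so that $\Lambda_z(z)=1$. It has degree at most $\rho$. It vanishes at every other point of $Z\cup S$, because at most one line contains both that point and $z$. Note also that $|Z\cup S|\le\rho^2$.

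\begin{lemma}[Folding Lemma]\label{lem:fold}
Let $k=2\rho+3$. From a pinned instance of order $\rho$ one can compute in polynomial time $F,H,J\in\Q[x,y]$, with $\deg H\le\rho$ and $\deg J\le\rho+k$, such that:
\begin{enumerate}
\item[(i)] $F$ is irreducible in $\R[x,y]$, and $\deg(F-y^k)<k$.
\item[(ii)] At every point of $S$ we have $F=0$, $F_y=1$ and $H=1$.
\item[(iii)] If $g\in\R[x,y]$ vanishes on $Z$, then $Jg\equiv Hq\pmod F$ for some $q\in\R[x,y]$ of degree at most $\deg g+k$.
\item[(iv)] If $g,q\in\R[x,y]$ satisfy $Jg\equiv Hq\pmod F$, then $g$ vanishes on $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
With sums over $z=(x_z,y_z)\in Z\cup S$, put
\[
F^{0}=y^k-x^{k-1},\qquad F^{1}=F^{0}-\sum_zF^{0}(z)\Lambda_z,\qquad
F=F^{1}+\sum_z\bigl(1-F^{1}_y(z)\bigr)(y-y_z)\Lambda_z^2 .
\]
Then $F=0$ and $F_y=1$ on $Z\cup S$, and $\deg(F-F^0)\le2\rho+1=k-2$.

To see that $F$ is irreducible, give $x$ weight $k$ and $y$ weight $k-1$. The part of $F$ of highest weight is $F^0$, of weight $k(k-1)$. A nontrivial factorization of $F$ would factor $F^0$ into two weighted-homogeneous polynomials of smaller weight. Since $k$ and $k-1$ are coprime, distinct monomials of weight below $k(k-1)$ have distinct weights. Both factors would thus be monomials, which is impossible.

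Now work in the fraction field of the domain $\R[x,y]/(F)$. For $z\in Z$ write $F=(x-x_z)A_z+(y-y_z)B_z$ with $\deg A_z,\deg B_z<k$. Then $B_z(z)=F_y(z)=1$. Define
\[
\varphi_z=\frac{B_z}{x-x_z}=-\frac{A_z}{y-y_z},\qquad \varphi=\sum_{z\in Z}\varphi_z .
\]
If $g(z)=0$, write $g=(x-x_z)g_1+(y-y_z)g_2$ with $\deg g_1,\deg g_2\le\deg g$. Then $g\varphi_z=g_1B_z-g_2A_z$. So if $g$ vanishes on $Z$, then $g\varphi$ is represented by an explicit polynomial of degree at most $\deg g+k$. Let $H=\sum_{P\in S}\Lambda_P$, which is $0$ on $Z$ and $1$ on $S$, and let $J$ be the polynomial representing $H\varphi$. This gives (i)--(iii).

For (iv), note that $H$ is nonzero modulo $F$, so the hypothesis says that $g\varphi=q$. Fix $z\in Z$. Call an element of the field \emph{regular} if it can be written with a denominator that is nonzero at $z$. The regular elements form a ring on which evaluation at $z$ is a homomorphism. For $z'\neq z$, one of the two formulas for $\varphi_{z'}$ shows that it is regular. Hence $g\varphi_z=q-\sum_{z'\ne z}g\varphi_{z'}$ is regular. Evaluating $gB_z=(x-x_z)\cdot g\varphi_z$ at $z$ gives $g(z)=0$.
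\end{proof}

Let $\cO=\R[[\tau]]$ be the ring of formal power series and $\K=\R((\tau))$ its fraction field. For nonzero $a\in\K$, let $\ord a$ be the least exponent of $\tau$ in $a$, and give $a$ the sign of the corresponding coefficient. Set $\ord 0=\infty$. This makes $\K$ an ordered field in which $\tau$ is a positive infinitesimal. A bar denotes reduction modulo $\tau$.

\procedure{$\mathcal T$: Curve Test}{
{\bf Input:} A pinned instance of order $\rho$, and $k,F,H,J$ from Lemma~\ref{lem:fold}.

\smallskip
Set $T=\lceil1/\eps\rceil$, $L=2k^2$ and $U=T|S|\lceil L/|S|\rceil$. Set $\Delta_t=\tau^{t(L+1)}$ for each \emph{scale} $t\in[T]$, and $\delta=\tau\Delta_T$.
\begin{enumerate}
\item Let $(P_u,t_u)$, $u\in[U]$, list every element of $S\times[T]$ equally often. Put $b_u=b(P_u)$.
\item Let $x_u=x_{P_u}+u\tau$. Let $Q_u\in\cO^2$ be the point with first coordinate $x_u$ that satisfies $F(Q_u)=0$ and $\bar Q_u=P_u$. Put $\varphi_u=J(Q_u)/H(Q_u)$.
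\item For each $u\in[U]$ and $\beta\in\{-1,1\}$, output the example $(X_{u,\beta},\beta)$, where
\[
X_{u,\beta}=Q_u+\Bigl(0,\ \delta\cdot\frac{\varphi_u+\beta b_u\Delta_{t_u}}{F_y(Q_u)}\Bigr),
\]
with both coordinates truncated modulo $\delta^2$.
\end{enumerate}}

By Lemma~\ref{lem:fold}(ii) and Hensel's lemma, $Q_u$ exists, is unique and has rational coefficients, and $H(Q_u)$ and $F_y(Q_u)$ are units of $\cO$. So the examples have coordinates in $\Q[\tau]$. Since $|S|\le L$, we have $TL\le U\le2TL$. We say that $p\in\K[x,y]$ is \emph{correct} on an example if $\beta\,p(X_{u,\beta})>0$.

Taylor expansion at $Q_u$ gives $F(X_{u,\beta})\equiv\delta(\varphi_u+\beta b_u\Delta_{t_u})\pmod{\delta^2}$. Therefore, if $p=Fg-\delta q$ with $g,q\in\cO[x,y]$, then
\begin{equation}\label{eq:main}
\frac{p(X_{u,\beta})}{\delta}\equiv E_u+\beta b_u\Delta_{t_u}\,g(Q_u)\pmod\delta,
\qquad\text{where } E_u=\frac{(Jg-Hq)(Q_u)}{H(Q_u)} .
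\end{equation}

\begin{lemma}[Completeness]\label{lem:testc}
Suppose that $g\in\R[x,y]$ has degree at most $d_0$, vanishes on $Z$, and satisfies $b(P)g(P)>0$ for at least a $1-\eps$ fraction of $P\in S$. Then some $p\in\K[x,y]$ of degree at most $k+d_0$ is correct on at least a $1-\eps$ fraction of the examples of $\mathcal T$.
\end{lemma}

\begin{proof}
Take $q$ from Lemma~\ref{lem:fold}(iii) and let $p=Fg-\delta q$. Then every $E_u$ is zero. Since $\ord\Delta_{t_u}<\ord\delta$, equation \eqref{eq:main} shows that $p(X_{u,\beta})$ has sign $\beta$ whenever $b_ug(P_u)>0$.
\end{proof}

For soundness we need to know that a polynomial has nearly the same order of magnitude at most of the points $Q_u$.

\begin{claim}\label{claim:rigid}
Let $r\in\cO[x,y]$ have degree at most $2k$, and suppose that $F$ does not divide $\bar r$. Then $\ord r(Q_u)\le L$ for all but at most $L$ indices $u$.
\end{claim}

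\begin{proof}
The ring $\cO[x,y]/(F)$ is a free $\cO[x]$-module with basis $1,y,\dots,y^{k-1}$. Let $\cN(x)\in\cO[x]$ be the determinant of multiplication by $r$, that is, the resultant of $F$ and $r$ in $y$. Taking remainders modulo $F$ does not increase degree, so the $(i,j)$ entry of the matrix has degree at most $2k+j-i$. Thus $\deg\cN\le2k^2=L$. Since $\R[x,y]/(F)$ is a domain, multiplication by $\bar r$ is injective, and so $\bar\cN\ne0$. By the Cayley--Hamilton theorem $\cN$ lies in the ideal $(F,r)$, and so $\ord\cN(x_u)\ge\ord r(Q_u)$.

Suppose that $\ord r(Q_u)>L$ for all $u$ in a set $W$ of size $L+1$. Lagrange interpolation gives
\[
\cN(x)=\sum_{u\in W}\cN(x_u)\prod_{v\in W\setminus\{u\}}\frac{x-x_v}{x_u-x_v}.
\]
Each difference $x_u-x_v$ has order at most $1$, so each denominator has order at most $L$. It follows that $\bar\cN=0$, a contradiction.
\end{proof}

\begin{lemma}[Soundness]\label{lem:tests}
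Let $d_1\le\rho$ and $\sigma\ge\frac12$. Suppose that every nonzero $g\in\R[x,y]$ of degree at most $d_1$ that vanishes on $Z$ satisfies $b(P)g(P)\ge0$ for at most a $\sigma$ fraction of $P\in S$. Then every $p\in\K[x,y]$ of degree at most $k+d_1$ is correct on at most a $\sigma+2\eps$ fraction of the examples of $\mathcal T$.
\end{lemma}

\begin{proof}
We may assume $p\ne0$. Dividing by $F$ as a polynomial in $y$, write $p=Fg-\delta q$, where $\deg g\le d_1$, $\deg q\le k+d_1$, and $q$ has degree less than $k$ in $y$. After multiplying $p$ by a power of $\tau$, we may assume that $g,q\in\cO[x,y]$ and that $\bar g,\bar q$ are not both zero.

Let $r\in\cO[x,y]$ be the remainder of $Jg-Hq$ on division by $F$. Then $\deg r\le k+2\rho\le2k$ and $\ord E_u=\ord r(Q_u)$. Let $\nu$ be the least order of a coefficient of $r$, with $\nu=\infty$ if $r=0$. Clearly $\ord E_u\ge\nu$ for all $u$. If $\nu$ is finite, the reduction of $\tau^{-\nu}r$ is nonzero and has degree less than $k$ in $y$, so Claim~\ref{claim:rigid} applies to $\tau^{-\nu}r$. Hence $\ord E_u\le\nu+L$ for all but at most $L$ \emph{exceptional} indices $u$.

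Call a scale $t$ \emph{narrow} if $\ord\Delta_t>\nu+L$, and \emph{wide} if $\ord\Delta_t<\nu$. At most one scale is neither.

\smallskip\noindent\emph{Narrow scales.} If $t_u$ is narrow and $u$ is not exceptional, then $\ord E_u<\ord\Delta_{t_u}<\ord\delta$. By \eqref{eq:main}, $p(X_{u,\beta})$ has the sign of $E_u$ for both values of $\beta$. So $p$ is correct on exactly one of the two examples.

\smallskip\noindent\emph{Wide scales.} If a wide scale exists then $\nu>0$, so $J\bar g\equiv H\bar q\pmod F$. By Lemma~\ref{lem:fold}(iv), $\bar g$ vanishes on $Z$. Moreover $\bar g\ne0$. Otherwise $F$ would divide $H\bar q$, hence $\bar q$, and the bound on the degree in $y$ would give $\bar q=0$ as well. By hypothesis, then, $b(P)\bar g(P)<0$ for at least a $1-\sigma$ fraction of $P\in S$. If $t_u$ is wide and $P_u$ is such a point, the second term in \eqref{eq:main} dominates and has sign $-\beta$, so $p$ is wrong on both examples. Thus $p$ is correct on at most a $\sigma$ fraction of the examples at each wide scale.

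\smallskip
Allowing for the one remaining scale and the exceptional indices, $p$ is correct on a fraction at most $\sigma+1/T+L/U\le\sigma+2\eps$.
\end{proof}

\subsection{Hardness reduction from halfspaces}\label{sec:red}

Let $a_1,\dots,a_M\in\Q^m$ and $\kappa$ be as in Lemma~\ref{lem:robust}, and write $a_{ji}$ for the $i$th entry of $a_j$. Let $s\ge1$ be an integer; it will be the extra degree granted to the hypothesis. Put
\[
\zeta=\min\Bigl\{1,\ \frac{\kappa}{3\max_{j,i}|a_{ji}|}\Bigr\}.
\]
If each entry of $a_j$ is multiplied by two numbers in $[1-\zeta,1+\zeta]$, the result is close to $a_j$.

\procedure{Reduction from halfspaces to a pinned instance}{
{\bf Input:} $a_1,\dots,a_M\in\Q^m$, $\zeta$ and $s$.

\smallskip
Set $R=\lceil(m+1)s/\eps\rceil$, $e=RM$ and $\alpha=\zeta/(8Ms)$. The small rational $\theta>0$ is specified below.
\begin{enumerate}
\item Let $\Xi=\{c+j\alpha: c\in[R],\ j\in[M]\}$, a set of $e$ numbers, and let $\omega(t)=\prod_{\xi\in\Xi}(t-\xi)$.
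\item For each $i\in[m]$ and $\xi=c+j\alpha\in\Xi$, draw the line $x+iy=\hat\xi_i$, where
\[
\hat\xi_i=\xi-\frac{\theta}{a_{ji}\,\omega'(\xi)}+\theta^2n_{i,\xi}.
\]
Choose the integers $0\le n_{i,\xi}\le(me)^2$ one at a time so that the lines are distinct and no three pass through a point of $\R^2$.
\item Let $f_i=\prod_{\xi\in\Xi}(x+iy-\hat\xi_i)$, and let $Z$ be the set of crossings of the $me$ lines.
\item Let $S$ consist of the points $P_{c,h,j}=(c+j\alpha,\ h\theta^2)$ for $c,h\in[R]$ and $j\in[M]$, with labels $b(P)=\sign\bigl(f_1(P)\cdots f_m(P)\bigr)$.
\end{enumerate}}

Step 2 is possible because each earlier line and each earlier crossing rules out at most one value of $n_{i,\xi}$. To specify $\theta$, consider $f_i(P_{c,h,j})$ and let $\xi=c+j\alpha$. The factor indexed by $\xi$ is $\theta/(a_{ji}\omega'(\xi))+\theta^2(ih-n_{i,\xi})$. The factor indexed by $\xi'\ne\xi$ is $\xi-\xi'+O(\theta)$, and $\prod_{\xi'\neq\xi}(\xi-\xi')=\omega'(\xi)$. So $a_{ji}f_i(P_{c,h,j})/\theta$ is a product of $e$ numbers, each within $C\theta$ of $1$. Here $C\ge1$ is a computable bound of polynomial bit length, valid for all $\theta\le1$ and all choices in Step 2. Taking $\theta=\zeta/(8eC)$ gives
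\begin{equation}\label{eq:values}
\frac{\theta}{f_i(P_{c,h,j})}\in a_{ji}\cdot[1-\zeta,\,1+\zeta]\qquad\text{for all } i,c,h,j .
\end{equation}
In particular no $f_i$ vanishes at a point of $S$, so $S\cap Z=\emptyset$. Together with the $e$ vertical and $R$ horizontal lines through $S$, we obtain a pinned instance of order $\rho=(m+1)e+R$.

Let $d_0=(m-1)e$ and $G_i=\prod_{l\ne i}f_l$. Each $G_i$ has degree $d_0$. It vanishes on $Z$, since every crossing lies on lines from two different families. For any polynomials $w_1,\dots,w_m$ and any $P\in S$,
\begin{equation}\label{eq:sign}
b(P)\sum_{i}w_i(P)G_i(P)\quad\text{is a positive multiple of}\quad\sum_iw_i(P)\,\frac{\theta}{f_i(P)} .
\end{equation}

\begin{lemma}[Completeness]\label{lem:redc}
In the YES case, some $g$ of degree at most $d_0$ vanishes on $Z$ and satisfies $b(P)g(P)>0$ for at least a $1-\eps$ fraction of $P\in S$.
\end{lemma}

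\begin{proof}
Take $w$ and $I$ from Lemma~\ref{lem:robust}, and let $g=\sum_iw_iG_i$. By \eqref{eq:values} and \eqref{eq:sign}, the inequality holds at every $P_{c,h,j}$ with $j\in I$.
\end{proof}

The next claim is a special case of the known description of ideals of star configurations (see \cite{GHMN17}). We include a direct proof.

\begin{claim}\label{claim:star}
Every $g\in\R[x,y]$ of degree at most $(m-1)e+s$ that vanishes on $Z$ can be written as $\sum_iw_iG_i$ with all $\deg w_i\le s$.
\end{claim}

\begin{proof}
We use induction on the number $m$ of families. For $m=1$ we have $G_1=1$ and there is nothing to prove. For $m\ge2$, use the coordinates $t=x+my$ and $y$. In these coordinates $G_m$ has degree $(m-1)e$ and contains the monomial $y^{(m-1)e}$. Division in $y$ gives $g=w_mG_m+r$, where $\deg w_m\le s$, $\deg r\le(m-1)e+s$, and $r$ has degree less than $(m-1)e$ in $y$.

Each line of the $m$th family has constant $t$ and contains $(m-1)e$ distinct points of $Z$. The polynomial $r$ vanishes at these points, hence on the whole line. So $r=f_mg'$ with $\deg g'\le(m-2)e+s$. At a crossing of the first $m-1$ families we have $g=G_m=0$ and $f_m\ne0$, so $g'=0$. Now apply the induction hypothesis to $g'$.
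\end{proof}

\begin{lemma}[Soundness]\label{lem:reds}
In the NO case, every nonzero $g$ of degree at most $d_0+s$ that vanishes on $Z$ satisfies $b(P)g(P)\ge0$ for at most a $\frac12+3\eps$ fraction of $P\in S$.
\end{lemma}

\begin{proof}
Write $g=\sum_iw_iG_i$ as in Claim~\ref{claim:star}, and let $w_{i,h}(x)=w_i(x,h\theta^2)$. Call $(c,h)\in[R]^2$ \emph{bad} if all the polynomials $w_{1,h},\dots,w_{m,h}$ are zero, or if a nonzero one has a complex root at distance less than $\frac12$ from $c$. Since some $w_i$ is nonzero, the first event happens for at most $s$ values of $h$. For each $h$, the second happens for at most $ms$ values of $c$. So the fraction of bad pairs is at most $(m+1)s/R\le\eps$.

Fix a pair $(c,h)$ that is not bad. Then $v=(w_{i,h}(c))_{i\in[m]}$ is a nonzero vector. If $w_{i,h}\ne0$, taking the product over its roots $z$ gives
\[
\Bigl|\frac{w_{i,h}(c+j\alpha)}{w_{i,h}(c)}-1\Bigr|
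=\Bigl|\prod_z\Bigl(1+\frac{j\alpha}{c-z}\Bigr)-1\Bigr|\le(1+2M\alpha)^s-1\le\zeta .
\]
Thus $w_i(P_{c,h,j})\in v_i\cdot[1-\zeta,1+\zeta]$, and this also holds trivially if $w_{i,h}=0$. By \eqref{eq:values} and \eqref{eq:sign}, the number $b(P_{c,h,j})g(P_{c,h,j})$ is a positive multiple of $\langle v,a'_j\rangle$ for some $a'_j$ close to $a_j$. By Lemma~\ref{lem:robust}, it is nonnegative for at most $(\frac12+2\eps)M$ values of $j$. Adding the bad pairs gives the lemma.
\end{proof}

\subsection{A technical point: Replacing the infinitesimal}\label{sec:disc}

The coordinates of the examples of $\mathcal T$ are polynomials in $\tau$ of degree $O(k^2/\eps)$, and they can be computed in polynomial time (Appendix~\ref{app:bits}).

\begin{lemma}\label{lem:transfer}
Given $D$ in unary and labeled examples in $\Q[\tau]^2$, listed by all their coefficients, one can compute in polynomial time a rational $\tau_0>0$ with the following property. For every $d\le D$, a set of examples is classified correctly by some $p\in\K[x,y]$ of degree at most $d$ if and only if, after substituting $\tau=\tau_0$, it is classified correctly by some $p\in\R[x,y]$ of degree at most $d$.
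\end{lemma}

\begin{proof}
Form the matrix with a row for each example $(X,\beta)$, listing $\beta$ times the values at $X$ of the $l=\binom{D+2}2$ monomials of degree at most $D$. Multiply it by a positive integer so that its entries lie in $\Z[\tau]$. Let $C\ge1$ bound the sum of the absolute values of the coefficients of each entry. For a minor, the corresponding sum is at most $l!\,C^l$. So with $\tau_0=1/(2\,l!\,C^l)$, every minor is positive, zero or negative at $\tau_0$ according as it is in $\K$.

We must compare the solvability of a system $Bv>0$ before and after the substitution, where $B$ is a submatrix. Gordan's theorem holds over every ordered field. It says that the system is unsolvable exactly when some nontrivial nonnegative combination of the rows of $B$ is zero. Such a combination may be taken to be supported on a minimal dependent set of rows. By Cramer's rule, the signs of the minors determine these sets and the signs in their dependencies.
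\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:robust} to an instance of Theorem~\ref{thm:half}. Let $\Gamma=\lceil4(m+2)^2M/\eps\rceil$ and $s=\Gamma^{\lceil1/\gamma\rceil}$, which is polynomial in the input size. Build the pinned instance of Section~\ref{sec:red}, apply the test $\mathcal T$, and set $d=k+d_0$. Finally, substitute the value $\tau_0$ given by Lemma~\ref{lem:transfer} for $D=d+s$.

In the YES case, Lemmas~\ref{lem:redc} and~\ref{lem:testc} give $\Opt_d\ge1-\eps$. In the NO case, since $d_0+s\le\rho$, Lemmas~\ref{lem:reds} and~\ref{lem:tests} give $\Opt_{d+s}\le\frac12+5\eps$. The number of examples is $2U\le8Tk^2\le16d^2/\eps$. Since $\rho\le(m+2)RM$ and $R\le(m+2)s/\eps$, we have
\[
d\le4\rho\le\Gamma s\le s^{1+\gamma},
\]
and so $d^{1-\gamma}\le s$. Running the construction with a rational number at most $\eps/5$ in place of $\eps$ completes the proof.
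\end{proof}

\section{Learning with hypotheses of degree $(1+\gamma)d$: Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

The notation of this section is independent of Section~\ref{sec:hard}. Let the examples be $(x_i,b_i)$ for $i\in[N]$. Set
\[
e=\lfloor\gamma d/2\rfloor,\qquad D=d+2e,\qquad c=\Bigl\lceil\frac{D+1}{e+1}\Bigr\rceil\le3+\frac2\gamma\le\frac5\gamma .
\]
For $A\subseteq[N]$, let $r_t(A)$ be the dimension of the space of functions on $\{x_i:i\in A\}$ given by polynomials of degree at most $t$. This is the rank function of a matroid. Let $\cl(A)=\{i:r_e(A\cup\{i\})=r_e(A)\}$. Thus $i\notin\cl(A)$ exactly when some polynomial of degree at most $e$ vanishes on $A$ but not at $x_i$.

\subsection{The algorithm}

The first lemma is a standard-monomial argument of the kind used in \cite{NW15}.

\begin{lemma}\label{lem:doubling}
For every $A\subseteq[N]$ we have $r_D(A)\le c^n\,r_e(A)$.
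\end{lemma}

\begin{proof}
Order the monomials by degree, breaking ties lexicographically. Call a monomial \emph{standard} if, as a function on $A$, it is not a linear combination of earlier monomials. Then $r_t(A)$ counts the standard monomials of degree at most $t$, and every divisor of a standard monomial is standard. The map $\prod_l z_l^{\alpha_l}\mapsto\prod_l z_l^{\lfloor\alpha_l/c\rfloor}$ is at most $c^n$-to-one. It sends standard monomials of degree at most $D$ to standard monomials of degree at most $D/c<e+1$.
\end{proof}

The layers are a dyadic version of the principal partition of a matroid (see \cite{Fuj05}). Let $m=\lfloor\log_2N\rfloor+1$, $\lambda_j=2^j/N$ and $A_0=\emptyset$. For $j\in[m]$, let $A_j$ minimize $r_e(A)-\lambda_j|A|$ over all $A\supseteq A_{j-1}$. This is a submodular minimization, so it takes polynomial time \cite{GLS88}. The $j$th \emph{layer} is $I_j=A_j\setminus A_{j-1}$. For $0\le j\le m$ we have
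\begin{align}
r_e(A)-r_e(A_j)&\ge\lambda_j\,|A\setminus A_j|\qquad\text{for all }A\supseteq A_j,\label{eq:lower}\\
r_e(A_j)&\le\textstyle\sum_{l=1}^{j}\lambda_l\,|I_l| .\label{eq:upper}
\end{align}
Inequality \eqref{eq:lower} follows from minimality when $j\ge1$, and holds for $j=0$ because nonempty sets have rank at least $1$. Inequality \eqref{eq:upper} follows by comparing each $A_l$ with $A_{l-1}$. Since $\lambda_m>1$, \eqref{eq:lower} forces $A_m=[N]$.

Let $V_j$ be the space of polynomials of degree at most $D$ that vanish on $A_{j-1}$. Given $Y\subseteq I_j$, call $i\in Y$ \emph{stuck} if $p(x_i)=0$ for every $p\in V_j$ that satisfies $b_lp(x_l)\ge0$ for all $l\in Y$. Let $p_{j,Y}$ be the polynomial in $V_j$ whose coefficient vector has the least Euclidean norm subject to
\[
p(x_i)=0\ \text{ for stuck } i\in Y,\qquad b_ip(x_i)\ge1\ \text{ for all other } i\in Y .
\]
These constraints are feasible: take a suitably scaled witness for each element that is not stuck, and add them. The stuck elements are found by linear programming. Then $p_{j,Y}$ is found exactly in polynomial time by convex quadratic programming \cite{KTK80}.

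\procedure{Layered fitting algorithm}{
{\bf Input:} Examples $(x_i,b_i)_{i\in[N]}$ and parameters $d,\gamma,\eta$.

\smallskip
Set $K=\lceil\sqrt{c^n/\eta}\,\rceil$.
\begin{enumerate}
\item Compute the layers $I_1,\dots,I_m$.
\item For each $j$, form $Y_j$ by keeping each element of $I_j$ independently with probability $\pi_j=\min\{1,K\lambda_j\}$. Compute $p_j=p_{j,Y_j}$.
\item Output $p=\sum_jC^jp_j$, where $C\ge1$ exceeds $m$ times the largest ratio between two nonzero numbers of the form $|p_j(x_i)|$.
\end{enumerate}}

The output has degree at most $D\le(1+\gamma)d$. If $i\in I_j$, then $p_l(x_i)=0$ for all $l>j$. So, by the choice of $C$, the output is correct on $i$ whenever $b_ip_j(x_i)>0$.

\subsection{Bounding the error}

Fix $p^*$ of degree at most $d$ with $b_ip^*(x_i)>0$ for all $i$ outside a set $\Err$ of size at most $\eta N$. Fix a layer $j$, and for $Y\subseteq I_j$ let $W(Y)=\cl\bigl(A_{j-1}\cup(Y\cap\Err)\bigr)$.

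\begin{lemma}\label{lem:stuck}
Every stuck element of $Y$ lies in $W(Y)$, and $|W(Y)\cap I_j|\le|Y\cap\Err|/\lambda_{j-1}$.
\end{lemma}

\begin{proof}
Let $i\in Y\setminus W(Y)$. Then $i\notin\Err$, and some $E$ of degree at most $e$ vanishes on $A_{j-1}\cup(Y\cap\Err)$ but not at $x_i$. The polynomial $E^2p^*\in V_j$ shows that $i$ is not stuck. For the second statement, apply \eqref{eq:lower} with index $j-1$ to $W(Y)$, whose rank is at most $r_e(A_{j-1})+|Y\cap\Err|$.
\end{proof}

Call $i\in Y$ \emph{essential} in $Y$ if it is not stuck and $p_{j,Y\setminus\{i\}}\ne p_{j,Y}$.

\begin{lemma}\label{lem:essential}
At most $r_D(A_j)$ elements of $Y$ are essential.
\end{lemma}

\begin{proof}
Consider the functionals $\ell_i(p)=b_ip(x_i)$ on $V_j$. By Farkas' lemma, $i$ is stuck exactly when it has a positive coefficient in some vanishing nonnegative combination of the $\ell_l$, $l\in Y$. Such a combination involves only stuck elements. So deleting an element that is not stuck leaves the set of stuck elements unchanged.

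Let $V'\subseteq V_j$ be the subspace vanishing at the stuck elements, and identify each $\ell_i$, restricted to $V'$, with a vector in $V'$. The optimality condition for $p_{j,Y}$ says that it is a nonnegative combination of those $\ell_i$ with $\ell_i(p_{j,Y})=1$. These vectors span a space of dimension at most $r_D(A_j)$, so by Carath\'eodory's theorem that many of them suffice. Deleting any other element that is not stuck preserves the optimality condition, and the optimum is unique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We use the leave-one-out count of \cite{Cla95,GW01}. Say that $i\in I_j$ \emph{fails} if $b_ip_j(x_i)\le0$. Suppose that $i$ fails and $i\notin\Err\cup W(Y_j)$. Then $W(Y_j\cup\{i\})=W(Y_j)$, so by Lemma~\ref{lem:stuck}, $i$ is not stuck in $Y_j\cup\{i\}$. Hence $b_i\,p_{j,Y_j\cup\{i\}}(x_i)\ge1$. It follows that $i\notin Y_j$ and that $i$ is essential in $Y_j\cup\{i\}$. By independence and Lemma~\ref{lem:essential},
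\[
\sum_{i\in I_j}\Pr\bigl[i\notin Y_j,\ i\text{ essential in }Y_j\cup\{i\}\bigr]
=\frac{1-\pi_j}{\pi_j}\sum_{i\in I_j}\Pr\bigl[i\in Y_j,\ i\text{ essential in }Y_j\bigr]
\le\frac{r_D(A_j)}{K\lambda_j}.
\]
By Lemma~\ref{lem:stuck}, the expected size of $W(Y_j)\cap I_j$ is at most $\pi_j|\Err\cap I_j|/\lambda_{j-1}\le2K|\Err\cap I_j|$. Summing over the layers and using Lemma~\ref{lem:doubling} and \eqref{eq:upper}, the expected number of failures is at most
\[
(1+2K)\,\eta N+\frac{c^n}{K}\sum_{j=1}^m\sum_{l=1}^{j}\frac{\lambda_l}{\lambda_j}\,|I_l|
\ \le\ \Bigl((1+2K)\,\eta+\frac{2c^n}{K}\Bigr)N\ \le\ 7\sqrt{c^n\eta}\;N .
\]
Since $c\le5/\gamma$, the theorem follows.
\end{proof}

\section{Conclusion}

Weak proper agnostic learning of PTFs is $\NP$-hard with two variables and easy with one. In the plane the hardness survives $d^{1-\gamma}$ extra degree, while at noise rate $\eps$ it disappears with $O(\sqrt\eps\,d)$ extra degree. We do not know whether it survives $c(\eps)\,d$ extra degree for some $c(\eps)>0$, or whether the $\sqrt\eta$ in Theorem~\ref{thm:alg} can be improved to $\eta$.

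Our examples have coordinates of polynomially many bits, and the Curve Test relies on this precision. It would be interesting to know whether the problem remains hard on a grid whose side is polynomial in $d$.

\appendix
\section{Computing the power series}\label{app:bits}

We check that the series in the test $\mathcal T$, truncated at a polynomial order, have polynomial bit length. Translate $P_u$ to the origin. Since $F=0$ and $F_y=1$ there, the equation $F=0$ takes the form $y=\sum c_{ij}x^iy^j$, with the sum over $(i,j)\notin\{(0,0),(0,1)\}$. Substituting this equation into itself repeatedly expresses the coefficient of $x^l$ in $y(x)$ as a sum over plane trees with $l$ leaves and at most $2l-1$ internal nodes. There are $2^{O(l)}$ terms, and each is a product of at most $2l-1$ of the $c_{ij}$. So the first $l$ coefficients have a common denominator and numerators of bit length polynomial in $l$ and the size of $F$. The equation determines them one after another.

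Likewise, the coefficient of $\tau^l$ in the inverse of a series with constant term $1$ is a signed sum of at most $2^l$ products of at most $l$ of its coefficients. This covers the divisions by $H(Q_u)$ and $F_y(Q_u)$. The remaining operations are evaluations of explicitly given polynomials at truncated series.

\end{document}
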